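# Consistent Generalization under Implication: The Complexity of Finding One Definite Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Or-introduction and related techniques are meant to find a recursive clause from a few examples. We determine the complexity of the underlying problem: given definite clauses as positive and negative examples, is there a definite clause that implies every positive example and no negative one?

With function symbols the problem is $\Sigma^0_2$-complete, so it remains undecidable with an oracle for implication. This holds for one unary function symbol, two fixed positive examples and one negative example, and also when arbitrary clauses are admitted as hypotheses. Hence no recursively enumerable theory captures what all generalizations of these two examples imply.

For function-free examples the problem is co-2NEXPTIME-complete, and the smallest consistent definite clause can have doubly exponential size. If the arities are also bounded by a constant of at least five, both bounds drop by exactly one exponential. Three examples again suffice for the lower bounds.

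## 1 Introduction

A learner that generalizes under θ-subsumption can miss the recursive clause that produced its examples, since each example may be the result of several applications of that clause. Muggleton [16] and Lapointe and Matwin [13] proposed ways to recover such clauses in restricted cases. Idestam-Almquist [10] gave a general technique. He expands each example by or-introduction of a set of atoms, and then applies Plotkin's algorithm [19]. The choice of atoms is left open, and the expansion is very expensive. He asked whether an approximate computation could lower the cost.

We study a requirement that even an approximate generalization has to meet: it should imply the positive examples and none of the negative ones. Take two positive examples and one negative example. Under θ-subsumption it suffices to test Plotkin's least general generalization, which has polynomial size. Under implication the test itself is undecidable [14, 21], and one might suppose that this is the only obstacle. We show that it is not. The table gives our results for definite hypotheses.

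| Examples | Existence of a consistent clause | Worst-case size of the smallest one |
|---|---|---|
| function-free, arities at most a fixed $r\ge5$ | coNEXPTIME-complete | exponential |
| function-free | co-2NEXPTIME-complete | doubly exponential |
| with function symbols | $\Sigma^0_2$-complete | no bound computable with an implication oracle |

Every lower bound uses two positive examples and one negative example. The first two rows also hold for learning one constant-free Datalog rule from ground background facts and ground atomic examples.

In the last row the positive examples are fixed, and the hypotheses may be arbitrary clauses. It was left open in [11, 18] whether every finite set of clauses has a least general generalization under implication. Our two examples have none. More strongly, no logic program with invented predicates, and no recursively enumerable first-order theory, can take its place.

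Section 2 fixes the terminology. Section 3 treats clauses with a function symbol, and section 4 treats function-free clauses. Related work is discussed in section 5.

## 2 Preliminaries

We first recall the two generality relations and then define the learning problem. The logic is first-order logic without equality.

### 2.1 Subsumption and Implication

A clause is a finite set of literals. We write $C^+$ and $C^-$ for its positive and negative literals. It is *definite* if it has exactly one positive literal, and *function-free* if its terms are variables or constants. Its *size* is its number of symbol occurrences.

**Definition 1.** A clause $C$ *θ-subsumes* a clause $D$, written $C\preceq D$, if $C\theta\subseteq D$ for some substitution $\theta$. It *implies* $D$, written $C\Rightarrow D$, if $D$ is true in every model of $C$. A *generalization* of a set of clauses is a clause that implies each of them. An *LGGI* is a generalization that is implied by all generalizations. An *LGGθ* is defined in the same way from $\preceq$.

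Plotkin's algorithm [19] computes an LGGθ of $k\ge1$ clauses. If each of them has at most $a$ literals, the result has at most $a^k$. It contains no new predicate, function or constant symbols. It is definite if the clauses are definite with the same head predicate.

**Lemma 2 (Gottlob [6]).** *If $C\Rightarrow D$ and $D$ is not a tautology, then $C^+\preceq D^+$ and $C^-\preceq D^-$.*

### 2.2 Consistent Generalization

**Definition 3.** A *sample* consists of a finite non-empty set of *positive examples* and a finite set of *negative examples*, all of them non-tautological definite clauses. A clause is *consistent* with the sample if it implies every positive example and no negative example. The *consistency problem* asks whether a given sample has a consistent definite clause.

*Example 1* (adapted from [18]). Let $(p(f^2(x))\leftarrow p(x))$ and $(p(f^3(x))\leftarrow p(x))$ be positive, and let their LGGθ $(p(f^2(y))\leftarrow p(x))$ be negative. No clause that θ-subsumes both positive examples is consistent. The clause $(p(f(x))\leftarrow p(x))$ is consistent.

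We use the following facts from recursion theory [22]. A set is $\Sigma^0_2$ if it has a definition $\exists u\,\forall v\,R$ with $R$ decidable, and $\Pi^0_2$ if its complement is $\Sigma^0_2$. Whether a recursively enumerable (r.e.) set, given by an index, is finite is a $\Sigma^0_2$-complete problem. A $\Sigma^0_2$-complete set is not decidable with an oracle for the halting problem. Since implication is r.e., it is not decidable with an oracle for implication either.

## 3 Clauses with a Function Symbol

In this section we present the two fixed positive examples and construct a negative example from an r.e. set. We then prove that a consistent clause exists exactly when that set is finite. Last, we show that the result depends on hypotheses with unboundedly many recursive literals.

### 3.1 The Main Idea

We use a unary function symbol $f$, a ternary predicate $p$ and a six-place predicate $q$. All other symbols in our clauses are variables. The first argument of $p$ serves as the name of a binary relation.

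We write $\underline{i}$ for the term $f^i(c)$ and call it a *numeral*. The atom $q(\tau_0,\tau_1,\tau_2,\tau_3,e_0,e_0)$ is abbreviated $\langle\tau_0\mid\tau_1,\tau_2,\tau_3\rangle$ and called a *production*.

**Definition 4.** The positive examples are

$$\begin{aligned}
D_1=\big(p(t_0,f(x),f(y))\leftarrow{}&q(t_0,\dots,t_5),\ p(t_1,x,x'),\ p(t_2,y,y'),\ p(t_3,x',y'),\\
&p(t_4,z,z),\ p(t_5,z,z)\big),\\
D_2=\big(p(g,\underline1,\underline1)\leftarrow{}&p(e_0,\underline0,\underline0),\ p(e_1,\underline0,\underline1),\ \langle e_0\mid e_0,e_0,e_0\rangle,\ \langle e_1\mid e_0,e_0,e_1\rangle,\\
&\langle a\mid e_0,e_0,e_0\rangle,\ q(g,e_0,e_0,e_0,e_1,a)\big).
\end{aligned}$$

For $n\ge1$, the clause $H_n$ is obtained from $D_1$ by replacing the last two body atoms by

$$p(t_4,z_{i-1},z_i),\ p(t_5,z_i,z_i)\qquad(1\le i\le n).$$

Suppose that $p(e_0,\underline0,\underline0)$ is true. When $t_4=t_5=e_0$, the atoms of $p$ with these names are satisfied by setting $z$, or all $z_i$, to $c$. Thus both $D_1$ and $H_n$ let a true production $\langle\tau_0\mid\tau_1,\tau_2,\tau_3\rangle$ act as the inference

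$$p(\tau_1,x,x'),\ p(\tau_2,y,y'),\ p(\tau_3,x',y')\ \vdash\ p(\tau_0,f(x),f(y)).\tag{1}$$

**Lemma 5.** *Every $H_n$ implies $D_1$ and $D_2$.*

*Proof.* Identifying the variables $z_i$ shows that $H_n\preceq D_1$. Now assume the body of $D_2$. By (1) and induction on $i$, its three productions give $p(e_0,\underline i,\underline i)$, $p(e_1,\underline i,\underline{i+1})$ and $p(a,\underline{i+1},\underline{i+1})$ for all $i\ge0$. Apply $H_n$ to the last $q$-atom, with $z_i=\underline i$ and $x=x'=y=y'=c$. This gives the head of $D_2$. ∎

The clause $D_1$ makes every generalization an interpreter of productions. The last step in the derivation of $D_2$ has an infinite path available, but a clause can inspect only a finite part of it. Our negative example offers the same path, and a machine controls how much of it can be used. If only a finite part becomes usable, some $H_n$ is blocked. If all of it does, no generalization is blocked. The main work is to prove this last claim for every clause, including clauses that bear no resemblance to the $H_n$.

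### 3.2 The Negative Example

A *counter program* is a finite set of instructions $\sigma\xrightarrow{\alpha,\beta}\sigma'$. They act nondeterministically on *configurations* $(\sigma,i,j)$, where $\sigma$ is a state and $i,j\ge0$. The operations $\alpha$ and $\beta$ apply to the first and the second counter. Each is *inc*, *keep*, *dec* or *zero*. The operation *dec* requires a positive counter, and *zero* requires an empty counter and leaves it empty.

Let $K$ be an r.e. set. By Minsky's theorem [15, chapter 14], we can compute from its index a program with the following property. Started with counters $(2^n,0)$, it reaches its final state $\sigma_1$ exactly when $n\in K$, and then has counters $(2^n,0)$.

Precede this program by a part that starts in $(\sigma_0,0,0)$, sets the first counter to 1, and doubles it any number of times. Add a state $b$ and the instructions

$$\sigma_1\xrightarrow{keep,keep}b,\qquad b\xrightarrow{dec,inc}b,\qquad b\xrightarrow{dec,keep}b.$$

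Call the result $P_K$. A configuration $(b,i,j)$ is reachable from $(\sigma_0,0,0)$ exactly when $i+j\le2^n$ for some $n\in K$. So finitely many such configurations are reachable if $K$ is finite, and all of them are reachable otherwise.

We regard the states of $P_K$ as variables, distinct from the variables $a,c,d,e_0,e_1,e_2,g,h,o$. We also need the following *checking instructions*, in which three numerals serve as states:

$$\begin{gathered}
e_0\xrightarrow{keep,keep}h,\qquad e_1\xrightarrow{inc,keep}h,\qquad h\xrightarrow{dec,dec}h,\qquad h\xrightarrow{zero,dec}g,\qquad h\xrightarrow{dec,zero}g,\\
g\xrightarrow{dec,keep}g,\qquad g\xrightarrow{keep,dec}g,\qquad \underline k\xrightarrow{keep,keep}g\quad(k=1,2,3).
\end{gathered}$$

The *code* of a configuration $(\sigma,i,j)$ is the atom $p(\sigma,\underline{i+1},\underline{j+1})$. The *code* of an instruction $\sigma\xrightarrow{\alpha,\beta}\sigma'$ is the production $\langle\sigma'\mid\tau_\alpha,\tau_\beta,\sigma\rangle$, where

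$$\tau_{inc}=e_0,\qquad\tau_{keep}=e_1,\qquad\tau_{dec}=e_2,\qquad\tau_{zero}=d.$$

Finally, let

$$X=\{\tau,f(\tau)\mid\tau\in\{e_0,e_1,g,a,b\}\},\qquad Y=\{e_0,e_1,g,\underline1,\underline2,\underline3\}.$$

**Definition 6.** The clause $N_K$ has the head $p(g,\underline1,\underline1)$. Its body consists of:

1. $p(e_k,\underline0,\underline k)$ and $\langle e_k\mid e_0,e_0,e_k\rangle$ for $k=0,1,2$, and $p(d,\underline0,\underline1)$;
2. $\langle a\mid e_0,e_0,e_0\rangle$ and $q(g,e_0,e_0,e_0,e_1,b)$;
3. the codes of $(\sigma_0,0,0)$, of the instructions of $P_K$, and of the checking instructions;
4. $p(o,\underline0,s)$ for each $s\in X$, and $\langle g\mid o,o,\sigma\rangle$, $\langle g\mid o,e_0,\sigma\rangle$, $\langle g\mid e_0,o,\sigma\rangle$ for each $\sigma\in Y$.

An atom $p(\sigma,s,s')$ is *forbidden* if $\sigma\in Y$, each of $s,s'$ is a positive numeral or a member of $X$, and the atom is not of the form $p(e_k,\underline i,\underline{i+k})$ with $k\in\{0,1\}$.

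**Lemma 7.** *Take a model of $D_1$ and an assignment that falsifies $N_K$ in it. Then:*

1. *$p(e_k,\underline i,\underline{i+k})$ is true for all $i\ge0$ and $k\le2$;*
2. *the code of every reachable configuration of $P_K$ is true;*
3. *every forbidden atom is false.*

*Proof.* Part 1 follows from (1) by induction on $i$, first for $k=0$ and then for $k=1,2$.

Apply (1) to the codes of an instruction and a configuration with first counter $i$. Then $x'=\underline{i+1}$, and the new counter is the number denoted by $x$. The names $e_0$ and $e_1$ allow the values $i+1$ and $i$. The name $e_2$ allows $i-1$ if $i>0$, and $d$ allows $0$ if $i=0$. The second counter behaves in the same way. So the true codes are closed under all instructions, which proves part 2.

Suppose that a forbidden atom $p(\sigma,s,s')$ is true. We claim that the code of some configuration with state $g$ is true. If $s$ or $s'$ is in $X$, a production of item 4 gives such a code. Otherwise the atom is itself the code of a configuration. If $\sigma$ is $g$ or a numeral, the claim is immediate. If $\sigma$ is $e_0$ or $e_1$, the configuration leads to $(h,i,j)$ with $i\ne j$. Decrementing both counters until one is empty then leads to state $g$.

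From state $g$ we reach $(g,0,0)$. Its code is the head of $N_K$, which is false. This contradiction proves part 3. ∎

### 3.3 Soundness and Completeness

**Lemma 8 (Soundness).** *If $K$ is finite, then some $H_n$ does not imply $N_K$.*

*Proof.* Take as domain the terms built by $f$ from the variables of $N_K$. Let the true $q$-atoms be those in the body of $N_K$. Let the true $p$-atoms be:

- $p(e_k,\underline i,\underline{i+k})$, $p(a,\underline i,\underline i)$ and $p(h,\underline{i+1},\underline{i+1})$, for $i\ge0$ and $k\le2$;
- $p(d,\underline0,\underline1)$, and $p(o,\underline0,s)$ for $s\in X$;
- the codes of the reachable configurations of $P_K$.

This interpretation falsifies $N_K$.

It is closed under (1) for every production of $N_K$. For items 1 and 2 this is immediate. The code of an instruction of $P_K$ yields exactly the successor configurations. The checking instructions produce only equal counters in state $h$, so no instruction from $h$ to $g$ applies. No true atom has $g$ or a numeral as its first argument. The productions of item 4 never apply, because $e_0$ and $e_1$ relate numerals only.

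So $H_n$ can be falsified only through the atom $q(g,e_0,e_0,e_0,e_1,b)$. Then $z_1,\dots,z_n$ must be consecutive numerals with $p(b,z_i,z_i)$ true. Only finitely many true atoms have first argument $b$. Hence $H_n$ is true for large $n$. ∎

**Lemma 9 (Completeness).** *If $K$ is infinite, then every clause $C$ that implies $D_1$ and $D_2$ also implies $N_K$.*

*Proof.* By lemma 2 there is a substitution $\gamma$ with $C^-\gamma\subseteq D_1^-$. So all arguments in $C^-$ are variables. Call a variable $v$ a *name variable* if it occurs in $C^-$ and $v\gamma\in\{t_0,\dots,t_5\}$. The literals of $C$ have three possible forms.

- A negative $q$-literal has name variables as arguments, and $\gamma$ maps them to $t_0,\dots,t_5$ in this order.
- A negative $p$-literal begins with a name variable $v$ with $v\gamma\ne t_0$. Its other two arguments are not name variables.
- A positive literal is $p(v,s,s')$, where $v$ is a variable and each of $s,s'$ is a variable or $f$ applied to a variable. This follows from $C^+\preceq D_1^+$.

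Consider the interpretation on the natural numbers in which $f$ is the successor function,

$$p(k,i,j)\text{ holds if and only if }k\ge3,\text{ or }k\le1\text{ and }j=i+k,$$

and $q$ holds exactly for

$$(0,0,0,0,0,0),\quad(1,0,0,1,0,0),\quad(3,0,0,0,0,0),\quad(2,0,0,0,1,3).$$

The assignment $c=e_0=0$, $e_1=1$, $g=2$, $a=3$ falsifies $D_2$. Hence some assignment $\alpha$ falsifies $C$. For a name variable $v$ define

$$v\theta=\begin{cases}
e_0,\ e_1,\ g&\text{if }\alpha(v)=0,\ 1,\ 2\text{ respectively},\\
a&\text{if }\alpha(v)\ge3\text{ and }v\gamma=t_0,\\
b&\text{if }\alpha(v)\ge3\text{ and }v\gamma\ne t_0.
\end{cases}$$

For every other variable put $v\theta=\underline{\alpha(v)+1}$.

Suppose that $N_K$ is false under some assignment in a model of $C$. This is also a model of $D_1$, so lemma 7 applies. We show that $C\theta$ is false under the same assignment, which is a contradiction.

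A $q$-atom in the body of $C$ is sent by $\alpha$ to one of the four listed tuples. So $\theta$ sends it to $\langle e_0\mid e_0,e_0,e_0\rangle$, $\langle e_1\mid e_0,e_0,e_1\rangle$, $\langle a\mid e_0,e_0,e_0\rangle$ or $q(g,e_0,e_0,e_0,e_1,b)$. All four belong to the body of $N_K$.

A $p$-atom in the body of $C$ is true under $\alpha$. So $\theta$ sends it either to an atom $p(e_k,\underline i,\underline{i+k})$ with $k\le1$, or to the code of a configuration with state $b$. Since $K$ is infinite, all these atoms are true by lemma 7.

A positive literal $p(v,s,s')$ is false under $\alpha$. Hence $\alpha(v)\le2$, and $v\theta\in Y$. The term $s\theta$ lies in $X$ if the variable of $s$ is a name variable, and equals $\underline{\alpha(s)+1}$ otherwise. The same holds for $s'$. If $v\theta=e_k$, then $\alpha(v)=k$, and so $\alpha(s')\ne\alpha(s)+k$. Thus $p(v,s,s')\theta$ is forbidden, and it is false by lemma 7. ∎

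**Theorem 10 (Consistency with function symbols).** *The consistency problem is $\Sigma^0_2$-complete. It remains so when the positive examples are the fixed clauses $D_1,D_2$ and there is one negative example, built from $p,q,f$. Both statements also hold if arbitrary clauses are admitted as hypotheses.*

*Proof.* Implication is r.e., so the existence of a consistent clause is a $\Sigma^0_2$ condition. The clause $N_K$ is computable from an index of $K$. If $K$ is finite, lemmas 5 and 8 give a consistent definite clause. If $K$ is infinite, lemma 9 shows that no clause is consistent. ∎

**Corollary 11.** *Consider the samples with positive examples $D_1,D_2$ and one negative example $N$ built from $p,q,f$. The following hold both for definite and for arbitrary hypotheses.*

1. *No algorithm returns a consistent clause whenever one exists, even if it may err or diverge when none exists.*
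2. *The size of the smallest consistent clause is not bounded by any function of the size of $N$ that is computable with an oracle for implication.*
3. *The set of clauses $N$ implied by all generalizations of $\{D_1,D_2\}$ is $\Pi^0_2$-complete. No r.e. first-order theory, even one with additional symbols, implies exactly these $N$. In particular $\{D_1,D_2\}$ has no LGGI.*

*Proof.* Given an algorithm as in part 1, a halting oracle could determine whether it stops and whether its output is consistent. Given a bound as in part 2, the oracle could test all clauses within the bound. By lemma 2 only the symbols $p,q,f$ matter, so there are finitely many up to renaming. In both cases the oracle would decide consistency, contrary to theorem 10.

The set in part 3 is the complement of the set in theorem 10, so it is not r.e. The consequences of an r.e. theory are r.e. An LGGI would be such a theory, with one axiom. ∎

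### 3.4 Bounded Recursion

A body atom of a definite clause is *recursive* if it has the predicate of the head. The clauses $H_n$ have more and more recursive atoms, and this is necessary.

**Proposition 12.** *For each fixed $k$, the existence of a consistent definite clause with at most $k$ recursive atoms is decidable with an oracle for implication.*

*Proof.* It suffices to bound the size of such a clause computably. Let the sample have size $n$. Let $C=(A_0\leftarrow A_1,\dots,A_l,\Gamma)$ be consistent, where $A_1,\dots,A_l$ are its recursive atoms and $l\le k$. By lemma 2 each $A_i$ has size at most $n$. Let $\bar x$ list the variables that $\Gamma$ shares with $A_0,\dots,A_l$, and let $R$ be a new predicate.

For a positive example $D$, let $\Delta_D$ be its set of non-recursive body atoms. Form all clauses $(R(\bar x\sigma)\leftarrow\Delta_D)$ with $\Gamma\sigma\subseteq\Delta_D$. There is at least one, and there are at most $n^{|\bar x|+1}$. Let $E$ be their LGGθ, renamed apart from $C$, and let $\Delta$ be its body. Some substitution $\gamma$ on the variables of $\Gamma$ maps $(R(\bar x)\leftarrow\Gamma)$ into $E$. Put

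$$C'=(A_0\gamma\leftarrow A_1\gamma,\dots,A_l\gamma,\Delta).$$

Its size is computably bounded, and it has at most $k$ recursive atoms. It implies no negative example, since $C\preceq C'$.

The head of a positive example $D$ can be derived from its body by forward chaining with $C$. Every instance $C\sigma$ used has $\Gamma\sigma\subseteq\Delta_D$. So there is a substitution $\tau$ on the variables of $E$ with $\bar x\gamma\tau=\bar x\sigma$ and $\Delta\tau\subseteq\Delta_D$. Extend $\tau$ by $\sigma$ on the remaining variables of $C'$. Then $C'\tau$ performs the same step as $C\sigma$. Hence $C'\Rightarrow D$. ∎

## 4 Function-Free Clauses

Without function symbols the consistency problem is decidable. We first give an algorithm based on a form of or-introduction. Then we prove that its complexity, and the size of its output, cannot be lowered by an exponential.

### 4.1 The Main Idea

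**Definition 13.** Let $D=(A\leftarrow\Gamma)$ be a non-tautological function-free definite clause. A *chain* for $D$ is a sequence $A_1,\dots,A_k$ of distinct atoms outside $\Gamma$, built from the predicate of $A$ and the terms of $D$, with $A_k=A$. Its *steps* are the clauses $(A_i\leftarrow\Gamma,A_1,\dots,A_{i-1})$.

The steps take the place of the or-introduced clauses of [10, 11]. The next lemma is the usual forward chaining test [20].

**Lemma 14.** *A definite clause $C$ implies such a clause $D$ if and only if it θ-subsumes all steps of some chain for $D$.*

*Proof.* The steps together imply $D$. Conversely, let $C\Rightarrow D$. By lemma 2, $C$ is function-free and its constants occur in $D$. Starting from $\Gamma$, keep adding the head of an instance of $C$, over the terms of $D$, whose body is already present. If $A$ never appeared, the final set would be a model of $C$ that falsifies $D$. The atoms added up to $A$ form the chain. ∎

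**Lemma 15 (Upper bounds).** *For function-free samples of size $n$, consistency is in co-2NEXPTIME. If a consistent definite clause exists, there is one of size $2^{2^{n^{O(1)}}}$. For bounded arities the bounds are coNEXPTIME and $2^{n^{O(1)}}$.*

*Proof.* By lemma 2 we may assume that the positive examples have the same head predicate. A *candidate* is obtained by choosing one chain for each positive example and taking the LGGθ of all their steps. By lemma 14 every candidate is a definite generalization, and every definite generalization θ-subsumes a candidate. So if some definite clause is consistent, some candidate is.

If the arities are at most $r$, at most $a=n^{r+1}$ atoms can be built from one example. There are at most $(a+1)^{na}$ candidates, each with at most $a^{na}$ literals. To verify that none is consistent, guess for each candidate a negative example, a chain for it, and the substitutions of lemma 14. This takes time $2^{a^{O(1)}}$. Finally, $a$ is polynomial in $n$ for bounded $r$, and at most $n^{n+1}$ in general. ∎

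For the lower bounds we force every consistent clause to derive one example through a prescribed long chain. Each variable of the clause then takes one value in each step. A variable with two possible values is thus a Boolean function on the set of steps. With exponentially many steps there are doubly exponentially many such functions, and we use them as the coordinates of a grid.

### 4.2 Rule Systems

Fix pairwise coprime integers $m_1,\dots,m_r\ge2$. Put $\mu=m_1\cdots m_r-1$ and $W=\{1,\dots,\mu\}$, and let $\mathbb B$ be the Boolean algebra of functions $W\to\{0,1\}$. Fix also *generators* $g_1,\dots,g_\nu\in\mathbb B$ of the form

$$g_k(i)=\chi_k(i\bmod m_{j(k)}),$$

such that $(g_1(i),\dots,g_\nu(i))$ takes all $2^\nu$ possible values. We use two settings.

- **Setting A.** Here $r=1$, $m_1=2^\nu+1$, and $g_k(i)$ is the $k$th binary digit of $i-1$. We put $\chi_k(0)=0$.
- **Setting B.** Here $r=\nu$, the $m_k$ are the first $\nu$ odd primes, and $g_k(i)=1$ exactly when $i\equiv1\pmod{m_k}$. All values occur by the Chinese remainder theorem, applied to residues 1 and 2.

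**Definition 16.** A *rule* is a non-empty clause with at most four literals and five variables. Its atoms have one or two arguments, which are Boolean expressions in the variables and $0,1$. A *rule system* $\Phi$ is a finite set of rules, over relation symbols that include unary symbols $G_1,\dots,G_\nu$.

An *instance* of a rule over $\mathbb B$, or over $\{0,1\}$, is obtained by giving values to the variables and evaluating the expressions. A set of instances over $\mathbb B$ is *solvable* if some truth assignment to the atoms over $\mathbb B$ satisfies it and makes every $G_k(g_k)$ true. The system is *solvable* if the set of all its instances over $\mathbb B$ is.

**Lemma 17.** *Let $L=2^{2^\nu}$.*

1. *In either setting there is an unsolvable system of $O(\nu)$ rules in which every set of fewer than $L-1$ instances is solvable.*
2. *Every language in NEXPTIME reduces in polynomial time to solvability in setting A, with $2^\nu$ polynomial in the input length. Every language in 2NEXPTIME reduces likewise to solvability in setting B, with $\nu$ polynomial.*

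*Proof.* Write $\mathrm{if}(Z,X,Y)$ for $(Z\wedge X)\vee(\neg Z\wedge Y)$. The *counting rules* are $S_0(0,1)$ and, for $1\le k\le\nu$,

$$\begin{aligned}
S_k(\mathrm{if}(Z,X,Y),\mathrm{if}(Z,X,Y'))&\leftarrow G_k(Z),\ S_{k-1}(X,X'),\ S_{k-1}(Y,Y'),\\
S_k(\mathrm{if}(Z,1,Y),\mathrm{if}(Z,1,Y'))&\leftarrow G_k(Z),\ S_{k-1}(Y,Y'),\\
S_k(\mathrm{if}(Z,X,1),\mathrm{if}(Z,X',0))&\leftarrow G_k(Z),\ S_{k-1}(X,X').
\end{aligned}$$

Let $\mathbb B_k$ be the subalgebra generated by $g_1,\dots,g_k$. The map $(X,Y)\mapsto\mathrm{if}(g_k,X,Y)$ is a bijection from $\mathbb B_{k-1}^2$ to $\mathbb B_k$, and the rules describe the lexicographic successor on pairs. Consider the least model of the counting rules and the atoms $G_k(g_k)$. By induction on $k$, in this model $S_k$ is a path from 0 to 1 through all $2^{2^k}$ elements of $\mathbb B_k$. Write $S$ for $S_\nu$.

For part 1 add $R(0)$, $(R(X')\leftarrow R(X),S(X,X'))$ and $(\leftarrow R(1))$. The system is unsolvable. A set of fewer than $L-1$ instances omits the instance of the middle rule for some edge of the path. To solve that set, take the least model above and make $R$ true exactly on the part of the path before that edge.

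For part 2 we use the following consequence of [1, theorem 6.1.2]. Let a language be accepted in nondeterministic time $T(n)\ge n$. Then there are tiles $1,\dots,t$ with horizontal and vertical compatibility relations, a polynomial $\pi$, and a polynomial-time map from inputs of length $n$ to tile sequences $w_1\dots w_n$, with this property. For every $L\ge\pi(T(n))$, the input is accepted exactly when the $L\times L$ torus has a tiling whose first row begins with $w_1\dots w_n$.

To obtain such an $L$ we can take $\nu=O(\log n)$ for NEXPTIME and $\nu=n^{O(1)}$ for 2NEXPTIME. Add to the counting rules $S(1,0)$, $P_1(0)$, and

$$\begin{aligned}
U_1(X,Y)&\leftarrow S(X,X'),\ S(Y,Y'),\\
T_a(X,Y)\vee U_{a+1}(X,Y)&\leftarrow U_a(X,Y)&&(a<t),\\
T_t(X,Y)&\leftarrow U_t(X,Y),\\
&\leftarrow S(X,X'),\ T_a(X,Y),\ T_b(X',Y)&&(a,b\text{ horizontally incompatible}),\\
&\leftarrow S(Y,Y'),\ T_a(X,Y),\ T_b(X,Y')&&(a,b\text{ vertically incompatible}),\\
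P_{i+1}(X')&\leftarrow P_i(X),\ S(X,X')&&(i<n),\\
T_{w_i}(X,0)&\leftarrow P_i(X)&&(i\le n).
\end{aligned}$$

In a solution, $S$ contains a cycle through $\mathbb B_\nu$, and every pair in $\mathbb B_\nu^2$ satisfies some $T_a$. Choose one such tile for each pair, and choose $w_i$ at the initial positions. This gives a tiling.

Conversely, given a tiling, take the least model above and add $S(1,0)$. Let $T_a$ hold where the tile is $a$, let $U_a$ hold where it is at least $a$, and let $P_i$ hold at the $i$th element of the cycle. This is a solution. ∎

### 4.3 The Three Examples

Let $\Phi$ be a rule system. We use an $r$-ary predicate $p$ and ternary predicates $step_j$ and $link_k$, for $j\le r$ and $k\le\nu$. For each rule $\rho$ with $l$ literals, listed in a fixed order, we use a predicate $q_\rho$ of arity $l+1\le5$. Atoms with a predicate other than $p$ are called *auxiliary*. All arguments below are variables.

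**The first positive example.** Its variables are $z$, a variable $[A]$ for each atom $A$ over $\{0,1\}$, and a variable $(j,c)$ for each $j\le r$ and each residue $c$ modulo $m_j$. Put $\bar a_i=((1,i),\dots,(r,i))$, with each second entry reduced. The tuples $\bar a_0,\dots,\bar a_\mu$ are distinct. Let $\Gamma$ consist of:

- $q_\rho(z,[A_1],\dots,[A_l])$, for each instance of a rule $\rho$ over $\{0,1\}$ with atoms $A_1,\dots,A_l$;
- $link_k(z,[G_k(\chi_k(c))],(j(k),c))$, for all $k$ and $c$;
- $step_j(z,(j,c-1),(j,c))$, for all $j$ and $c$.

The example is $D=(p(\bar a_\mu)\leftarrow p(\bar a_0),\Gamma)$.

**The second positive example.** For tuples $\bar u,\bar v$ of length $r$, let $\Lambda(z,\bar u,\bar v)$ consist of all atoms

$$q_\rho(z,\dots,z),\qquad link_k(z,z,v_{j(k)}),\qquad step_j(z,u_j,v_j).$$

With distinct variables, the example is $D'=(p(\bar v)\leftarrow p(\bar u),\Lambda(z,\bar u,\bar v))$.

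**The negative example.** Take the set of variables $V=\{z,s,*,0,1,u_1,\dots,u_r,v_1,\dots,v_r\}$, and write $\bar*=(*,\dots,*)$. Let $\Delta$ consist of:

- $q_\rho(z,\varepsilon_1,\dots,\varepsilon_l)$, whenever giving the $i$th atom of $\rho$ the truth value $\varepsilon_i\in\{0,1\}$, for each $i$, makes some literal true;
- $link_k(z,1,v_{j(k)})$, $link_k(z,0,*)$ and $link_k(z,1,*)$;
- $step_j(z,*,v_j)$ and $step_j(z,*,*)$;
- the sets $\Lambda(s,\bar u,\bar v)$, $\Lambda(s,\bar*,\bar*)$ and $\Lambda(*,\bar*,\bar*)$.

The set $T=V^r\setminus\{\bar u,\bar v\}$ is the union of the $r^2$ *boxes*

$$\{\bar w\in V^r\mid w_i\ne u_i,\ w_j\ne v_j\}\qquad(1\le i,j\le r).$$

Each box is a Cartesian product. For each box $\beta$ take a new variable $z_\beta$, and let $\Delta_\beta$ be the union of the sets $\Lambda(z_\beta,\bar*,\bar w)$ over $\bar w\in\beta$. Each of these atoms depends on at most one coordinate of $\bar w$, so $\Delta_\beta$ has polynomial size. Define

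$$N=\Big(p(\bar v)\leftarrow p(\bar*),\ \Delta,\ \bigcup_\beta\Delta_\beta\Big),\qquad N^*=\big(p(\bar v)\leftarrow\Delta,\ \{p(\bar w)\mid\bar w\in T\}\big).$$

The negative example is $N$. The clause $N^*$ is used only in proofs. By the choice of the $\Delta_\beta$, one application of $D'$ to the body of $N$ gives any $p(\bar w)$ with $\bar w\in T$. Hence

$$D'\text{ and }N^*\text{ together imply }N.\tag{2}$$

The clauses $D,D',N$ can be written in time polynomial in $\nu$, $\sum_jm_j$ and the size of $\Phi$.

### 4.4 Soundness and Completeness

For an atom $A$ over $\mathbb B$ and $i\in W$, let $A(i)$ be the atom over $\{0,1\}$ obtained by evaluating its arguments at $i$.

**Lemma 18 (Soundness).** *If $\Phi$ is unsolvable, then some definite clause $H$ with one recursive atom implies $D$ and $D'$ but not $N$.*

*Proof.* Take a variable $[A]$ for each atom $A$ over $\mathbb B$. Let $H$ have head $p(\bar v)$. Its body consists of $p(\bar u)$, all $step_j(z,u_j,v_j)$, all $link_k(z,[G_k(g_k)],v_{j(k)})$, and the atom $q_\rho(z,[A_1],\dots,[A_l])$ for every instance of a rule $\rho$ over $\mathbb B$.

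Sending every $[A]$ to $z$ shows that $H\preceq D'$. For $i\in W$, sending $[A]$ to $[A(i)]$, $\bar u$ to $\bar a_{i-1}$ and $\bar v$ to $\bar a_i$ shows that $H\preceq(p(\bar a_i)\leftarrow p(\bar a_{i-1}),\Gamma)$. Hence $H\Rightarrow D$.

Define an interpretation on the variables of $N$. Its true auxiliary atoms are those of $N$, and $p$ is false exactly at $\bar u$ and $\bar v$. It falsifies $N$. Suppose that an assignment $\alpha$ falsifies $H$ in it. There are three cases.

- If $\alpha(z)$ is $*$ or $z_\beta$, the *step* atoms show that $\alpha(\bar v)$ equals $\bar*$ or lies in $\beta$. So the head is true.
- If $\alpha(z)=s$, each $\alpha(v_j)$ is $v_j$ or $*$. As the head is false, $\alpha(\bar v)=\bar v$. Then $\alpha(\bar u)=\bar u$, so the body is false.
- If $\alpha(z)=z$, again $\alpha(\bar v)=\bar v$. The *link* atoms give $\alpha([G_k(g_k)])=1$. The atoms of the $q_\rho$ then show that $A\mapsto\alpha([A])$ solves $\Phi$.

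All three cases are impossible, so $H$ is true in this interpretation. ∎

**Lemma 19 (Completeness).** *Let $C$ be a definite clause with at most $\ell$ literals that implies $D$ and $D'$. If every set of at most $\ell$ instances of $\Phi$ is solvable, then $C\preceq N^*$, and hence $C\Rightarrow N$.*

*Proof.* Apply lemma 14 to $D'$ and take the last step. This gives a substitution $\gamma$ into the variables of $D'$. It maps the head of $C$ to $p(\bar v)$, maps no body atom to $p(\bar v)$, and maps the auxiliary atoms into $\Lambda(z,\bar u,\bar v)$. Next apply lemma 14 to $D$. We distinguish two cases for the resulting chain.

*Case 1: some $p(\bar a_i)$ with $i\in W$ is missing from the chain.* The chain ends in $p(\bar a_\mu)$. So for some $i\ge2$ it contains $p(\bar a_i)$ but not $p(\bar a_{i-1})$. The step for $p(\bar a_i)$ gives a substitution $\sigma$. It maps the head of $C$ to $p(\bar a_i)$, maps no body atom to $p(\bar a_{i-1})$, and maps the auxiliary atoms into $\Gamma$. Define

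$$x\theta=\begin{cases}
s&\text{if }x\gamma=z,\\
u_j&\text{if }x\gamma=u_j\text{ and }x\sigma=(j,i-1),\\
v_j&\text{if }x\gamma=v_j\text{ and }x\sigma=(j,i),\\
*&\text{otherwise.}
\end{cases}$$

The head goes to $p(\bar v)$, and no body atom goes to $p(\bar u)$ or $p(\bar v)$. The last two arguments of a $step_j$ atom are sent by $\sigma$ to $(j,c-1),(j,c)$ for some $c$. So $\theta$ sends them to $u_j,v_j$ if $c\equiv i\pmod{m_j}$, and to $*,*$ otherwise. The other auxiliary atoms become $q_\rho(s,\dots,s)$, $link_k(s,s,v_{j(k)})$ or $link_k(s,s,*)$. Thus $C\theta\subseteq N^*$.

*Case 2: every $p(\bar a_i)$ with $i\in W$ is in the chain.* For each $i\in W$ we obtain a substitution $\sigma_i$ that maps the head of $C$ to $p(\bar a_i)$ and the auxiliary atoms into $\Gamma$. Say that a variable $x$ *represents* an atom $A$ over $\mathbb B$ if $x\sigma_i=[A(i)]$ for all $i\in W$. A variable represents at most one atom.

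Each atom $q_\rho(x_0,x_1,\dots,x_l)$ of $C$ yields, for every $i$, an instance of $\rho$ over $\{0,1\}$. Together these form an instance over $\mathbb B$, whose atoms are represented by $x_1,\dots,x_l$. Choose one such instance for each of these atoms of $C$. At most $\ell$ instances are chosen, so some truth assignment $J$ solves them. Define

$$x\theta=\begin{cases}
J(A)&\text{if }x\gamma=z\text{ and }x\text{ represents }A,\\
z&\text{if }x\gamma=z\text{ and }x\text{ represents no atom},\\
v_j&\text{if }x\gamma=v_j\text{ and }x\sigma_i=(j,i)\text{ for all }i\in W,\\
*&\text{otherwise.}
\end{cases}$$

Again the head goes to $p(\bar v)$, and no body atom goes to $p(\bar u)$ or $p(\bar v)$. The first argument of every auxiliary atom goes to $z$. The atoms of the $q_\rho$ go into $\Delta$ by the choice of $J$. A $step_j$ atom becomes $step_j(z,*,v_j)$ or $step_j(z,*,*)$.

In an atom $link_k(x_0,x_1,x_2)$, the variable $x_1$ represents some $G_k(X)$, so $x_1\theta\in\{0,1\}$. Moreover $x_2\theta$ is $*$ or $v_{j(k)}$. In the latter case $X(i)=\chi_k(i\bmod m_{j(k)})$ for all $i$. Then $X=g_k$ and $x_1\theta=1$. Thus $C\theta\subseteq N^*$.

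In both cases $C\Rightarrow N$ follows by (2). ∎

**Theorem 20 (Consistency without function symbols).**

1. *For function-free samples, consistency is co-2NEXPTIME-complete. There are samples of size $n^{O(1)}$ that have a consistent definite clause, but none with fewer than $2^{2^n}-1$ literals.*
2. *For function-free samples with arities bounded by a fixed number of at least five, consistency is coNEXPTIME-complete. There are such samples of size $n^{O(1)}$ that have a consistent definite clause, but none with fewer than $2^n-1$ literals.*

*The lower bounds hold for two positive examples and one negative example, each without constants and with one recursive atom. They also hold if the hypothesis must have exactly one recursive atom.*

*Proof.* The upper bounds are lemma 15. By lemmas 18 and 19, the sample $D,D',N$ has a consistent definite clause exactly when $\Phi$ is unsolvable. So part 2 of lemma 17 gives hardness. For the system in part 1 of that lemma, a consistent definite clause exists, and by lemma 19 it has at least $2^{2^\nu}-1$ literals. Take setting B with $\nu=n$, or setting A with $\nu=\lceil\log_2n\rceil$. In setting A all arities are at most five. ∎

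**Corollary 21 (Learning one Datalog rule).** *Let $B$ be a finite set of function-free ground atoms, and let the examples be function-free ground atoms outside $B$. Ask for a constant-free definite clause $C$ such that $B\cup\{C\}$ implies every positive example and no negative one. The complexity and size bounds of lemma 15 and theorem 20 hold for this problem, again with two positive examples and one negative example.*

*Proof.* For constant-free $C$, the set $B\cup\{C\}$ implies $A$ exactly when $C$ implies $(A\leftarrow B)$ with the constants read as variables. This gives the upper bounds.

For the lower bounds, rename $D,D',N$ apart and read their variables as constants. Let $B$ be the union of their bodies, and let the examples be their heads.

If $\Phi$ is unsolvable, the clause $H$ is still consistent. To see this, extend the interpretation in lemma 18 by the auxiliary atoms of $D$ and $D'$, and make all new $p$-atoms true. An assignment that satisfies the body of $H$ and sends $z$ into a new part also sends $\bar v$ there. It therefore makes the head true.

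Conversely, let $B\cup\{C\}$ imply both positive examples. Call a variable of $C$ *anchored* if it occurs in the head, or is joined to a head variable by a path of auxiliary atoms. Let $C_0$ consist of the literals whose variables are all anchored.

We claim that $C_0\Rightarrow D$. Take an interpretation on the variables of $D$ that makes its body true and its head false. Extend it to the constants of $B$ by adding the remaining auxiliary atoms of $B$ and making all new $p$-atoms true. Some assignment falsifies $C$ there. It sends the head variables, and hence all anchored variables, into the original part. So $C_0$ is false in the original interpretation. As in the proof of lemma 14, this gives $C_0\Rightarrow D$. In the same way $C_0\Rightarrow D'$.

Suppose that every set of at most $|C|$ instances of $\Phi$ is solvable, where $|C|$ is the number of literals of $C$. By lemma 19, $C_0\preceq N^*$. Sending the other variables to $*$ gives $C\preceq N^*$.

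It remains to derive the body of $N^*$. For $\bar w\in\beta$, move the constants $z,\bar u,\bar v$ of $D'$ to $z_\beta,\bar*,\bar w$, and keep the others fixed. This maps $B$ into $B$ and the second positive example to $p(\bar w)$. Since $C$ is constant-free, $B\cup\{C\}$ implies $p(\bar w)$. Hence it implies the negative example. The proof of theorem 20 now applies. ∎

## 5 Concluding Remarks

We have determined the complexity of finding one definite clause that is consistent with given examples under implication. The results bear on both points left open in [10].

The first is the choice of atoms. An expansion is computable from the atoms that are or-introduced. By corollary 11, no algorithm can therefore choose atoms that lead to a consistent generalization whenever there is one. The second is approximation. By theorem 20, every method that returns a consistent definite clause must sometimes produce a doubly exponential output on three function-free examples.

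The closest work on generalization under implication concerns least generalizations. Muggleton and Page [17] showed that a clause need not have a self-saturation. Idestam-Almquist [11] obtained least generalizations under the decidable relation of T-implication. Nienhuys-Cheng and de Wolf [18] proved that an LGGI is computable when one of the clauses is function-free and not a tautology. Mere undecidability of consistency already follows from [14], since with one positive and one negative example the problem is non-implication. Theorem 10 shows that a second positive example raises it by a level of the arithmetical hierarchy.

Earlier complexity bounds concern other settings. Kietz [12] proved NP-hardness and PSPACE-hardness for restricted Horn clauses. Gottlob, Leone and Scarcello [7] proved that consistency under θ-subsumption with a polynomial length bound is $\Sigma^p_2$-complete. Without a length bound, the corresponding problem for conjunctive queries is coNEXPTIME-complete, by Willard [23] and ten Cate and Dalmau [2]; see also [3]. That lower bound uses an unbounded number of positive examples. Hosemann et al. [9] fit rules to examples that are interpretations, and Cohen [4] gives negative results on pac-learning recursive programs.

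Several of our devices are borrowed. The use of one clause as an interpreter for a program appears in [5, 8]. Tiling a grid inside a direct product comes from [2, 23]. Unfolding a loop into longer and longer paths, and counting with cycles of prime length, are standard. What we add is the construction of a negative example that constrains every generalization of the two positive examples, whatever derivations it uses.

We have not determined the complexity for function-free samples with arities below five. It also remains to be seen whether theorem 10 holds when each example has only one recursive atom.
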